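\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\dout}{\mathrm{out}}
\newcommand{\din}{\mathrm{in}}
\newcommand{\lst}{\mathcal{L}}
\newcommand{\tp}{\tilde{\pi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Validation of Matching for Growing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We show that maximum-score matching can be validated for networks that have not yet grown to their final size, with no model of growth. The only distributional assumption is that entities arrive in random order. For any fixed growth factor, a large enough set of present entities yields probably approximately correct (PAC) bounds on the future precision and recall, and nearly optimal matchings nearly attain the bounds. The main step is a theorem about arbitrary graphs with bounded weights: the weight of a maximum matching on $N$ nodes can be estimated to within $o(N)$ from the subgraph induced by $o(N)$ random nodes, with no restriction on degrees. We also show that the growth factor cannot be more than logarithmic in the sample size.
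\end{abstract}}

\maketitle

\section{Introduction}
\IEEEPARstart{N}{etwork} reconciliation pairs the nodes of two networks that stand for the same entity. A standard method gives each candidate pair a similarity score and selects a one-to-one matching with the largest total score \cite{jaro89}. But networks grow, and growth changes the answer. A name that is unique among a million profiles may be shared by several among ten million. A newcomer can displace an existing match, which displaces another, and so on. Precision and recall measured today need not hold tomorrow.

Le et al. \cite{le14} give PAC bounds on precision and recall that need no model of how the networks were generated. Their setting is transductive: every node is already in hand. They close by asking for validation that covers future nodes, whose data and links are unknown. They suggest that this may need a model of growth, or else may be possible for nodes that arrive soon and resemble recent ones, as in validation by cohorts \cite{bax13}. The entity resolution bounds of Barnes et al. \cite{barnes15} also use the full data set to bound precision. For extrapolation by fitted models, refer to \cite{zheng18} on identification accuracy and \cite{xu26} on edge counts.

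This paper answers the question for maximum-score matching. No growth model is needed, and the future need not be near. Suppose that the $n$ present entities are a uniform sample from $N \leq tn$ eventual entities. This holds, for example, if entities arrive independently from any unknown distribution. The scores are bounded, do not change as other entities arrive, and are otherwise arbitrary. We see nothing about the absent entities. We prove the following, for every growth factor $t$ and accuracy $\eps$, once $n$ exceeds a threshold that depends only on $t$, $\eps$, and the bound failure probability.
\begin{enumerate}
\item The best total score of a future matching can be estimated to within $\eps N$ (Theorem \ref{thm:future}). In particular, this holds for the size of a maximum matching in any graph, bipartite or not.
\item We can compute PAC lower bounds on the precision and recall of every optimal future matching. Each bound is nearly attained by a nearly optimal matching (Theorem \ref{thm:pr}).
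\end{enumerate}
The threshold is a tower of exponentials, so these results show what is possible and are not yet a practical method. They allow $t$ to grow as an iterated logarithm of $n$. We also prove that no method allows $t$ to grow faster than $\ln n$ (Theorem \ref{thm:horizon}).

Our problem is similar to predicting the number of unseen species, from Good and Toulmin \cite{good56}, for which the largest feasible growth factor is of order $\ln n$ \cite{valiant11,orlitsky16}. There, similarity is an equivalence relation, so the population splits into groups that do not interact. Here, similarity is arbitrary, and the quantity to predict solves a global optimization problem. Rescaling the present optimum does not work. A set of $N/2$ disjoint edges and a complete graph both have matchings of size $N/2$, but samples of $N/t$ nodes have maximum matchings of size about $N/(2t^2)$ and $N/(2t)$, respectively.

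For graphs of bounded degree, matching size is nearly determined by the frequencies of small neighborhoods \cite{nguyen08,elek10}, and those can be estimated from a node sample. Refer to \cite{frank78} and \cite{klusowski18} for estimation of subgraph counts. With unbounded degrees, matchings cannot be approximated from neighborhoods of constant radius \cite{kuhn16}. For such graphs, Assadi et al. \cite{assadi17} use a node sample of rate about $1/t$ to estimate matching size within a factor of roughly $t$. Kapralov et al. \cite{kapralov20} obtain a constant factor from about as many edge samples as there are edges. Bhattacharya et al. \cite{bks23} obtain error $\eps N$ from a subquadratic number of adjacency queries, but the queries are adaptive and may involve any node, so they cannot be made about the future. To our knowledge, error $\eps N$ from a small node sample was not known for general graphs.

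Our method defines a sparse subgraph of the whole future network by a rule that we can evaluate on present nodes. The subgraph is built in rounds. Each round assigns dual prices to nodes and adds pairs that the prices fail to cover. A node's price depends on neighbors that have not arrived, so we never learn it. We show that it is enough to estimate sums over many nodes of functions of their prices. Repeated sparsification guided by dual solutions is an established idea \cite{ahn15}, as are bounded-degree kernels for matching \cite{bhi15} and the use of node samples to peel nodes of high degree \cite{czumaj18}. What is new is a construction that works when most nodes can never be read.

Section \ref{sec:local} develops estimates for sums of local functions. Section \ref{sec:tame} applies them to graphs with well-behaved degrees, and Section \ref{sec:arbitrary} removes the condition on degrees. Section \ref{sec:sampling} shows how to run the estimator on the present entities. Section \ref{sec:pr} derives the bounds on precision and recall. Section \ref{sec:limits} gives limits on what can be validated, and Section \ref{sec:discussion} lists open problems.

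\section{Estimates for Local Sums} \label{sec:local}
Sections \ref{sec:local} to \ref{sec:arbitrary} concern one set of nodes, $V=\{1,\ldots,N\}$, in which each pair $e$ of distinct nodes has a fixed score $w(e)\in[0,1]$. A graph $H$ is a set of pairs with their scores, and $H[Q]$ is the subgraph induced by $Q\subseteq V$. A matching $M$ is a set of disjoint pairs, with total score $w(M)$. Let $\nu$ be the largest total score of a matching on $V$. We write $\exp^{(h)}$ for $h$ applications of the exponential function and $a_+$ for $\max(a,0)$. Constants in $O(\cdot)$ are absolute.

An estimator makes random choices that do not depend on the scores. Some choices \emph{draw} nodes. For example, a \emph{$p$-sample} draws each node independently with probability $p$. Let $\Lambda$ be the set of all nodes drawn. The estimator may read only the scores of pairs within $\Lambda$. A sample is \emph{fresh} if it is independent of everything constructed before it.

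We will define random objects on all of $V$, although the estimator never sees most of $V$. Call a quantity attached to a node or pair \emph{visible} if it can be computed from the random choices and the scores among the nodes of $\Lambda$ together with that node or pair. Call a set of nodes or pairs visible if membership in it is visible. If $H$ is visible and $S\subseteq\Lambda$, then the estimator can compute $H[S]$.

\subsection{Tame Graphs}
Call a random graph $H$ \emph{$D$-tame} if
\be
\E\,(1+\deg_H v)^j\leq (jD)^j
\ee
for all $v\in V$ and all integers $j\geq1$. The empty graph is $1$-tame. By Minkowski's inequality, the union of a $D$-tame graph and a $D'$-tame graph is $(D+D')$-tame. Let $B_r(v)$ be the set of nodes within distance $r$ of $v$ in $H$.

\begin{lemma}[Ball Sizes] \label{lem:balls}
If $H$ is $D$-tame, then for integers $r,j\geq1$,
\be
\E\sum_v|B_r(v)|^j\leq\mu(r,j)N,
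\ee
where $\mu(r,j)=((j+1)rD)^{(j+1)r}$.
\end{lemma}
\begin{IEEEproof}
Charge $v$ to a node $x$ of largest degree in $B_r(v)$. Then $|B_r(v)|\leq(1+\deg x)^r$. A node charged to $x$ is reached from $x$ by a path of length at most $r$ through nodes of degree at most $\deg x$, so at most $(1+\deg x)^r$ nodes are charged to $x$. Hence the sum is at most $\sum_x(1+\deg x)^{(j+1)r}$.
\end{IEEEproof}

\subsection{Testing for an Empty Set}
A sample never proves that we have seen all of a node's neighbors. The next lemma supplies a substitute that is correct on average. It follows the use of Chebyshev polynomials for unseen species by Wu and Yang \cite{wu19}. The proof is in the appendix.

\begin{lemma}[Emptiness] \label{lem:empty}
For $p\in(0,\frac12]$ and $\xi\in(0,1)$, there is a function $g$ on the nonnegative integers such that $g(0)=1$,
\be
|\E\, g(\mathrm{Bin}(b,p))|\leq\xi \quad\mbox{for all integers } b\geq1,
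\ee
and $|g|\leq\Gamma$, where $1\leq\Gamma\leq\exp(O(\ln^2(2/\xi)/p))$.
\end{lemma}

\subsection{Sums of Local Functions}
Call $\phi$ an \emph{$r$-local} function of $H$ if $\phi(v)=\Phi(v,H[B_r(v)])$, where $\Phi$ is a known rule, defined on all rooted graphs with scores, whose value on a graph with $j$ nodes lies in $[0,3j^r]$.

\begin{lemma}[Local Sums] \label{lem:sums}
Let $H$ be $D$-tame, let $\phi$ be $r$-local, let $\zeta\in(0,1)$, and let $S$ be a fresh $p$-sample, with $p\leq\frac12$. There are numbers $\psi(v)$, zero outside $S$ and computable from $H[S]$, such that for every $U\subseteq V$ chosen before $S$,
\be \label{eq:sums}
\E_S\Big|\sum_{v\in U}(\psi(v)-\phi(v))\Big|\leq\sum_{v\in U}\beta(v)+\Big(\sum_{v\in U}\kappa(v)\Big)^{1/2}.
\ee
Here $\beta,\kappa\geq0$ are determined by $H$, and
\be
\E\sum_v\beta(v)\leq\zeta N,\qquad \E\sum_v\kappa(v)\leq CN,
\ee
for a number $C=C(D,r,p,\zeta)\geq1$ that is at most $\exp^{(2)}\big((rD/(p\zeta))^{O(1)}\big)$.
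\end{lemma}
\begin{IEEEproof}
Let $k=\lceil6\mu(r,r+1)/\zeta\rceil$ and $\xi=\zeta/(6k^r\mu(r,k))$, and take $g$ from Lemma \ref{lem:empty}. Call $Q\ni v$ a \emph{partial ball} for $v$ if $|Q|\leq k$ and every node of $Q$ is within distance $r$ of $v$ in $H[Q]$. Let $\partial Q$ be the set of nodes outside $Q$ that are adjacent to a node of $Q$ whose distance from $v$ in $H[Q]$ is less than $r$. Both $Q$ and $\partial Q$ lie in $B_r(v)$, so there are at most $|B_r(v)|^k$ partial balls. By induction on distance from $v$, $\partial Q$ is empty if and only if $Q=B_r(v)$.

Define, with a sum over the partial balls for $v$,
\be
\psi(v)=\sum_Q \frac{\one_{\{Q\subseteq S\}}}{p^{|Q|}}\,\Phi(v,H[Q])\,g(|\partial Q\cap S|).
\ee
This is computable from $H[S]$. Since $Q$ and $\partial Q$ are disjoint, the term for $Q$ has mean $\Phi(v,H[Q])\,\E\, g(\mathrm{Bin}(|\partial Q|,p))$. That mean is $\phi(v)$ if $Q=B_r(v)$, and otherwise it is at most $3k^r\xi$ in absolute value. So $|\E_S\psi(v)-\phi(v)|$ is at most
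\be
\beta(v)=\phi(v)\one_{\{|B_r(v)|>k\}}+3k^r\xi|B_r(v)|^k.
\ee
The first term is at most $3|B_r(v)|^{r+1}/k$. By Lemma \ref{lem:balls}, each term has expected sum at most $\zeta N/2$.

Next, $|\psi(v)|\leq\sigma(v)=3k^r\Gamma p^{-k}|B_r(v)|^k$, and $\psi(v)$ depends on $S$ only through $S\cap B_r(v)$. So, given $H$, the covariance of $\psi(v)$ and $\psi(v')$ is zero unless $v'\in B_{2r}(v)$, and it is always at most $(\sigma(v)^2+\sigma(v')^2)/2$. Hence the variance of the sum over $U$ is at most $\sum_{v\in U}\kappa(v)$, with $\kappa(v)=\sigma(v)^2|B_{2r}(v)|$. This proves (\ref{eq:sums}). By Lemma \ref{lem:balls} we may take
\be
C=9k^{2r}\Gamma^2p^{-2k}\mu(2r,2k+1).
\ee
Finally, $\ln k$ is polynomial in $rD/(p\zeta)$, and $\ln C$ is polynomial in that quantity and $k$.
\end{IEEEproof}

\section{Estimation for Tame Graphs} \label{sec:tame}
In this section we express the best score within a tame graph, approximately, as a local sum. We use a strongly convex version of the dual of the matching linear program.

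Fix an integer $L\geq2$, and let $\eta=1/L$. Give each node a price $\pi(v)\in[0,1]$, and give each $Z\subseteq V$ with $2\leq|Z|\leq L$ a price $u_Z\in[0,1]$. For a pair $e=\{x,y\}$, let $\pi(e)=\pi(x)+\pi(y)$ and $u(e)=\sum_{Z\supseteq e}u_Z$. Define
\begin{multline} \label{eq:psi}
\Psi_H(\pi,u)=\sum_v\big(\pi(v)+\eta\pi(v)^2\big)+\sum_Z\lfloor|Z|/2\rfloor u_Z\\
+\sum_{e\in H}\big(w(e)-\pi(e)-u(e)\big)_+.
\end{multline}
Let $F(H)$ be the minimum of $\Psi_H$, attained at $(\pi_H,u_H)$. Taking $\pi=\frac12$ and $u=0$ shows that $0\leq F(H)\leq N$. Norms below are Euclidean.

\begin{lemma}[Prices] \label{lem:prices}
For every graph $H$, every matching $M$ on $V$, and all prices $(\pi,u)$:
\begin{align}
&F(H)\leq\nu+2\eta N, \label{eq:upper}\\
&w(M)\leq F(H)+\sum_{e\in M-H}(w(e)-\pi_H(e))_+, \label{eq:weak}\\
&\sum_{e\in H}(w(e)-\pi_H(e))_+\leq LN, \label{eq:slack}\\
&\Psi_H(\pi,u)\geq F(H)+\eta\|\pi-\pi_H\|^2. \label{eq:strong}
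\end{align}
\end{lemma}
\begin{IEEEproof}
Drop the quadratic term, which is at most $\eta N$. Since scores are at most one, prices above one would not lower the minimum. So, by linear programming duality, the remaining minimum is the maximum of $\sum_{e\in H}w(e)a_e$ over vectors $a\geq0$ that have sum at most one at each node and at most $\lfloor|Z|/2\rfloor$ inside each $Z$ with $|Z|\leq L$. The vector $\frac{L}{L+1}a$ also has sum at most $(|Z|-1)/2$ inside each larger $Z$. Edmonds \cite{edmonds65} shows that a nonnegative vector with sum at most one at each node and at most $(|Z|-1)/2$ inside each odd set $Z$ is a convex combination of matchings. So the maximum is at most $(1+\eta)\nu$, which gives (\ref{eq:upper}).

For (\ref{eq:weak}), note that $M$ uses each node at most once and has at most $\lfloor|Z|/2\rfloor$ pairs inside each $Z$. So $F(H)$ is at least $w(M\cap H)+\sum_{e\in M-H}\pi_H(e)$.

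Each $Z$ contains at most $L\lfloor|Z|/2\rfloor$ pairs. So the sum in (\ref{eq:slack}) is at most $LF(H)$.

Finally, $\Psi_H(\pi,u)-\eta\|\pi\|^2$ is convex. Moving a fraction $\theta$ of the way from the minimizer to $(\pi,u)$ gives
\be
\theta F(H)\leq\theta\Psi_H(\pi,u)-\eta\theta(1-\theta)\|\pi-\pi_H\|^2.
\ee
Divide by $\theta$ and let $\theta\to0$ to get (\ref{eq:strong}).
\end{IEEEproof}

If $H\subseteq H'$, then $\Psi_{H'}\geq\Psi_H$, so (\ref{eq:strong}) gives
\be \label{eq:progress}
F(H')\geq F(H)+\eta\|\pi_{H'}-\pi_H\|^2.
\ee

\begin{lemma}[Local Prices] \label{lem:localprices}
Let $H$ be $D$-tame, and let $\zeta\in(0,1)$. For some $r\leq(LD/\zeta)^{O(L^2)}$, there are $r$-local functions $\tp$, with values in $[0,1]$, and $\phi$, such that
\be
\E\|\tp-\pi_H\|^2\leq\zeta N,\quad \E\Big|\sum_v\phi(v)-F(H)\Big|\leq\zeta N.
\ee
The radius and the rules depend only on $L$, $D$, and $\zeta$.
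\end{lemma}
\begin{IEEEproof}
We may restrict $u$ to sets that are connected in $H$. Indeed, moving the price of $Z$ onto each component of $H[Z]$ with at least two nodes, and capping prices at one, does not increase $\Psi_H$. Let $W=\sum_v|B_L(v)|^L$. At most $W$ variables remain, so the domain has squared diameter at most $W$. A subgradient has coordinates of magnitude at most $2(1+\deg v)$ for $\pi(v)$ and at most $L^2$ for $u_Z$. So its squared norm is at most $(4+L^4)W\leq2L^4W$.

Run $s$ steps of projected subgradient descent from zero, with step size $s^{-1/2}$, taking the slope of $a_+$ to be zero at $a=0$. Let $(\tp,\tilde u)$ be the average iterate. The standard guarantee \cite[Sec.~3.1]{bubeck15} bounds its excess value by the sum of the squared diameter and the squared subgradient bound, divided by $2\sqrt s$. So
\be
\E\big[\Psi_H(\tp,\tilde u)-F(H)\big]\leq\frac{2L^4\mu(L,L)N}{\sqrt s}.
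\ee
Choose the least $s$ that makes this at most $\eta\zeta N$. Then (\ref{eq:strong}) gives the claim for $\tp$.

Split each term of $\Psi_H(\tp,\tilde u)$ equally among the nodes of its $v$, $Z$, or $e$, and let $\phi(v)$ be the total share of $v$. Then $\sum_v\phi(v)=\Psi_H(\tp,\tilde u)$ and $0\leq\phi(v)\leq3|B_L(v)|^L$. Each update of a variable uses only pairs and variables within distance $2L$ of each of its nodes. So both functions are $r$-local for $r=2L(s+1)$: the rule runs the same descent on the ball.
\end{IEEEproof}

\begin{theorem}[Tame Graphs] \label{thm:tame}
There is an absolute constant $c$ with the following property. If $H$ is visible and $D$-tame, $p\leq\frac12$, and $N\geq\exp^{(c)}(LD/p)$, then one fresh $p$-sample gives an estimate $\hat F$ with
\be
\E|\hat F-F(H)|\leq3\eta N.
\ee
\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{lem:localprices} and then Lemma \ref{lem:sums}, both with $\zeta=\eta$, and let $\hat F=\sum_v\psi(v)$. The expected error is at most $2\eta N+\sqrt{CN}$. For a suitable $c$, $N\geq C/\eta^2$.
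\end{IEEEproof}

\section{Estimation for Arbitrary Graphs} \label{sec:arbitrary}
In this section we build a visible tame graph $H$ with $F(H)$ close to $\nu$. There are two obstacles:
\begin{enumerate}
\item We cannot simply keep a few random partners for each node, because nearly all of them may be hubs. Once the hubs are removed, there may be new hubs, through a number of levels that grows with $N$. A \emph{scan} handles all levels at once.
\item The pairs worth keeping are those between cheap nodes, and we do not know which nodes are cheap. A \emph{targeted scan} finds such pairs using only estimated counts of cheap neighbors.
\end{enumerate}
An \emph{arc} $(x,y)$ is an ordered pair of distinct nodes, with tail $x$ and head $y$. For a set of arcs $K$, let $\dout_K$ and $\din_K$ denote out-degree and in-degree. Call $K$ tame if the graph obtained by ignoring directions is tame.

\subsection{Scans}
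Let $G$ be a set of arcs, let $D\geq1$ and $\lambda\in(0,1)$, and assume $N\geq D/\lambda$. Let $m=\lfloor\lambda N/D\rfloor$, so that $m\geq\lambda N/(2D)$. A scan of $G$ produces $K\subseteq G$ as follows:
\begin{enumerate}
\item Draw a $(1/D)$-sample, and call its members \emph{stops}. Draw $x_1,\ldots,x_m$ independently and uniformly from $V$. Let $V_1=V$.
\item For $s=1,\ldots,m$, define a list $\lst_s(x)$ for each node $x$: go through the $y\in V_s$ with $(x,y)\in G$ in increasing order, and end after the first stop or when they run out. Let $V_{s+1}=V_s-\lst_s(x_s)$.
\item Give each node $x$ an independent uniform time $s(x)\in\{1,\ldots,m\}$. Let $K=\{(x,y): y\in\lst_{s(x)}(x)\}$.
\end{enumerate}

\begin{lemma}[Scan] \label{lem:scan}
A scan draws at most $2N/D$ nodes in expectation. If $G$ is visible, then so is $K$. Conditional on everything constructed before the scan:
\begin{enumerate}
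\item[(a)] $\E\,\dout_K(x)^j\leq j!D^j$ and $\E\,\din_K(y)^j\leq(3jD/\lambda)^j$ for all nodes and integers $j\geq1$. So $K$ is $(5D/\lambda)$-tame.
\item[(b)] For any fixed set $M\subseteq G$ of node-disjoint arcs, the expected number of $(x,y)\in M-K$ with $\dout_K(x)\leq\lambda D$ is at most $2\lambda N$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The scan draws at most $N/D+m$ nodes in expectation. Let $\theta_s(x)$ be the least stop $y\in V_s$ with $(x,y)\in G$, or $\infty$ if there is none. Then $y\in\lst_s(x)$ if and only if $y\in V_s$, $(x,y)\in G$, and $y\leq\theta_s(x)$. If $V_s$ is visible, then so is $\theta_s(x)$, because all stops are drawn. Then $V_{s+1}$ is visible, because $x_s$ is drawn. By induction, $K$ is visible.

To form $V_{s+1}$, we ask whether a node is a stop only when we remove it. So, conditional on the removals before step $s$, the nodes of $V_s$ are still stops independently with probability $1/D$. Hence $|\lst_s(x)|$ is stochastically at most a geometric variable with mean $D$, whose $j$th moment is at most $j!D^j$. This proves the out-degree bound. It also shows that at most $mD\leq\lambda N$ nodes are ever removed, in expectation.

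If $(x,y)\in M-K$ and $y$ is never removed, then the list $\lst_{s(x)}(x)$ ends at a stop. The probability that it does so within its first $\lambda D$ entries is at most $\lambda$. Together with the bound on removals, this proves (b).

For in-degrees, condition on the stops. Let $q_s$ be the fraction of nodes $x$ with $y\in\lst_s(x)$, and let $q=\sum_sq_s$. Then $q_s$ is the probability that $y$ is removed at step $s$, given $x_1,\ldots,x_{s-1}$. Since $y$ is removed at most once,
\be
\E\Big[\sum_{s'\geq s}q_{s'}\,\Big|\,x_1,\ldots,x_{s-1}\Big]\leq1.
\ee
Apply this to one index at a time, beginning with the last:
\be
\E\, q^j\leq j!\,\E\sum_{s_1\leq\cdots\leq s_j}q_{s_1}\cdots q_{s_j}\leq j!.
\ee
Given the lists, $\din_K(y)$ is a sum of independent indicators with mean $Nq/m\leq2Dq/\lambda$. Any such sum $Y$ satisfies $\E Y^j\leq\E Y\cdot\E(1+Y)^{j-1}$, and so $\E Y^j\leq(\E Y+j)^j$ by induction. Minkowski's inequality now gives $(\E\,\din_K(y)^j)^{1/j}\leq2jD/\lambda+j$, which proves (a).
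\end{IEEEproof}

\subsection{Targeted Scans}
Let $H$ be visible and $D_0$-tame, and let $A$ be a set of nodes whose indicator is an $r$-local function of $H$. The set $A$ need not be visible. Let $G$ be a visible set of arcs. Let $1/\lambda\geq2$ be an integer, let $p\leq\frac12$, and set
\be \label{eq:D}
D=\max\big(4\,C(D_0,r,p,\lambda^9/2)/\lambda^{18},\,1/p\big).
\ee
Assume $N\geq D/\lambda$. A targeted scan of $G$ for $A$ begins with every node \emph{open}, and runs $I=\lambda^{-6}$ phases. In phase $i$:
\begin{enumerate}
\item Scan the arcs of $G$ that have open heads, with parameters $D$ and $\lambda$. Call the result $K_i$.
\item Let $d_i(y)$ be the number of arcs of $K_i$ from $A$ to $y$. Apply Lemma \ref{lem:sums} to $\phi=\one_A$, with $\zeta=\lambda^9/2$ and a fresh $p$-sample. Estimate $d_i(y)$ by $\hat d_i(y)=\sum_{x:(x,y)\in K_i}\psi(x)$.
\item Close every open $y$ with $\hat d_i(y)>2\lambda^2D$.
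\end{enumerate}
The output is $K=\bigcup_iK_i$. (Discarding nodes that have many neighbors in a hidden set is in the spirit of the container method of Kleitman and Winston \cite{kleitman82}.) Say that $y$ is \emph{served} if $K$ has at least $\lambda^2D$ arcs from $A$ to $y$.

\begin{lemma}[Targeted Scan] \label{lem:target}
A targeted scan draws at most $3pN/\lambda^6$ nodes in expectation. Its output $K$ is visible and $(5D/\lambda^7)$-tame, and $\E\,\dout_K(x)^2\leq2D^2/\lambda^{12}$ for all $x$. Let $M\subseteq G$ be a set of node-disjoint arcs with tails in $A$, determined before the targeted scan. Then the expected number of arcs of $M-K$ whose heads are not served is at most $12\lambda N$.
\end{lemma}
\begin{IEEEproof}
The sum defining $\hat d_i(y)$ has nonzero terms only at drawn nodes. So, by induction on $i$, the open set, $K_i$, and $\hat d_i$ are visible. The bounds on draws and degrees follow by summing Lemma \ref{lem:scan} over phases.

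Let $e_i(y)=|\hat d_i(y)-d_i(y)|$. Apply (\ref{eq:sums}) with $U$ the set of tails of arcs of $K_i$ into $y$, sum over $y$, and use the Cauchy--Schwarz inequality:
\begin{multline}
\E\sum_ye_i(y)\leq\E\sum_x\dout_{K_i}(x)\beta(x)\\
+\Big(N\,\E\sum_x\dout_{K_i}(x)\kappa(x)\Big)^{1/2}.
\end{multline}
The functions $\beta$ and $\kappa$ are determined by $H$, and each out-degree has conditional mean at most $D$. So, by (\ref{eq:D}),
\be \label{eq:err}
\E\sum_ye_i(y)\leq\tfrac12\lambda^9DN+N\sqrt{DC}\leq\lambda^9DN.
\ee

First consider heads that are closed but not served. Such a node has $e_i(y)>\lambda^2D$ in the phase that closes it. By (\ref{eq:err}), there are at most $I\lambda^7N=\lambda N$ such nodes in expectation.

Now consider heads that are never closed. For any node $y$, in every phase other than one that closes it, $d_i(y)\leq2\lambda^2D+e_i(y)$. So
\be
\sum_id_i(y)\leq2I\lambda^2D+\sum_ie_i(y)+\Big(\sum_i\din_{K_i}(y)^2\Big)^{1/2}.
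\ee
By Lemma \ref{lem:scan}(a), the last term has mean at most $6D\sqrt I/\lambda=6I\lambda^2D$. Summing over $y$ and averaging over phases shows that some fixed phase $i$ has
\be
\E\sum_yd_i(y)\leq9\lambda^2DN.
\ee
This sum counts the arcs of $K_i$ with tails in $A$. So at most $9\lambda N$ nodes of $A$ have $\dout_{K_i}(x)>\lambda D$, in expectation. An arc of $M-K$ whose head is never closed is part of the input to the scan in phase $i$, and it is not in $K_i$. By Lemma \ref{lem:scan}(b), at most $2\lambda N$ such arcs have $\dout_{K_i}(x)\leq\lambda D$, in expectation. The total is $(1+9+2)\lambda N$.
\end{IEEEproof}

\subsection{The Estimator}

\begin{theorem}[Arbitrary Graphs] \label{thm:main}
For each $\eps\in(0,\frac12]$, there is an $h\leq\eps^{-O(1)}$ with the following property. For all $\rho\in(0,1]$ and $N\geq\exp^{(h)}(1/\rho)$, there is an estimator $\hat\nu$ such that, for all scores in $[0,1]$,
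\be
\E|\Lambda|\leq\rho N\quad\mbox{and}\quad\E|\hat\nu-\nu|\leq\eps N.
\ee
For fixed $\eps$ and $\rho$, it runs in time polynomial in $N$.
\end{theorem}
\begin{IEEEproof}
Let $L=\lceil22/\eps\rceil$, $\eta=1/L$, and
\be
\lambda=\eta^3,\qquad J=\frac{4}{\eta\lambda^{20}},\qquad p=\frac{\rho\lambda^6}{4JL^2}.
\ee
Call $\eta,2\eta,\ldots,1$ the \emph{levels}. Let $H_0$ be empty. For $i=0,\ldots,J-1$, take local prices $\tp$ for $H_i$ from Lemma \ref{lem:localprices}, with $\zeta=\lambda^{20}/4$. For levels $a$ and $b$, let
\be
A_a=\{x:\tp(x)\leq a\},\quad G_b=\{(x,y):w(\{x,y\})\geq b\}.
\ee
Run a targeted scan of $G_b$ for $A_a$, and call its output $K_{ab}$. Form $H_{i+1}$ by adding all $L^2$ outputs to $H_i$, ignoring directions. Finally, let $\hat\nu$ be the estimate of $F(H_J)$ from Theorem \ref{thm:tame}.

The expected number of nodes drawn is at most $3JL^2pN/\lambda^6+pN\leq\rho N$. By induction, $H_i$ is visible and $D_i$-tame, for numbers $D_i$ that do not depend on $N$ or the scores. The bounds in Lemmas \ref{lem:sums}, \ref{lem:localprices}, and \ref{lem:target} give $D_{i+1}/p\leq\exp^{(O(1))}(D_i/p)$. So all of our requirements on $N$ hold with $h=O(J)$. The estimator evaluates visible objects only on $\Lambda$, and partial balls have bounded size, so its running time is polynomial.

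It remains to compare $F(H_J)$ with $\nu$. Since $F$ is increasing and lies in $[0,N]$, some fixed round $i$ has $\E[F(H_{i+1})-F(H_i)]\leq N/J$. Work in that round. Let $H'=H_{i+1}$, $\pi'=\pi_{H'}$, and $\Delta(v)=|\pi'(v)-\tp(v)|$. By (\ref{eq:progress}) and the choice of $\zeta$,
\be \label{eq:delta}
\E\|\Delta\|^2\leq\frac{2N}{\eta J}+2\zeta N=\lambda^{20}N,
\ee
so $\E\sum_v\Delta(v)\leq\lambda^{10}N$.

Fix a matching $M^*$ with score $\nu$, and direct its pairs arbitrarily. Call $e\in M^*$ \emph{underpriced} if $w(e)-\tp(e)>3\eta$. Let $Y$ be the number of underpriced pairs that are not in $H'$. Each of them adds at most one to the sum in (\ref{eq:weak}), so
\be \label{eq:gap}
\nu\leq F(H')+\tfrac32\eta N+\sum_v\Delta(v)+Y.
\ee

For an underpriced arc $(x,y)$, let $a$ be the least level that is at least $\tp(x)$, and let $b$ be the greatest level that is at most its score. Then
\be \label{eq:levels}
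b-a-\tp(y)>\eta.
\ee
Let $M_{ab}$ be the set of underpriced arcs with these levels. It lies in $G_b$, has tails in $A_a$, and is determined by $H_i$. Let $U_{ab}$ be the set of its heads that are served by $K_{ab}$. By Lemma \ref{lem:target},
\be \label{eq:Y}
\E Y\leq\sum_{a,b}\big(12\lambda N+\E|U_{ab}|\big).
\ee

We claim that $U_{ab}$ is small, because otherwise the prices would have moved. Take $y\in U_{ab}$ and an arc $(x',y)\in K_{ab}$ with $x'\in A_a$, and let $e'=\{x',y\}$. By (\ref{eq:levels}), $w(e')-\tp(e')>\eta$, so
\be
\eta<\Delta(y)+\Delta(x')+(w(e')-\pi'(e'))_+.
\ee
Average over these arcs into $y$, of which there are at least $\lambda^2D$, and sum over $y\in U_{ab}$. Each pair of $H'$ occurs in at most two arcs, so (\ref{eq:slack}) gives
\be
\eta|U_{ab}|\leq\sum_y\Delta(y)+\frac{\sum_x\dout_{K_{ab}}(x)\Delta(x)+2LN}{\lambda^2D}.
\ee
By the Cauchy--Schwarz inequality, Lemma \ref{lem:target}, and (\ref{eq:delta}), the sum over $x$ has mean at most $\sqrt2\lambda^4DN$. By (\ref{eq:D}), $2L\leq\lambda^4D$. Therefore
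\be
\eta\,\E|U_{ab}|\leq(\lambda^{10}+\sqrt2\lambda^2+\lambda^2)N\leq3\lambda^2N,
\ee
and $\E|U_{ab}|\leq\lambda N$.

Now (\ref{eq:Y}) gives $\E Y\leq13L^2\lambda N=13\eta N$, and (\ref{eq:gap}) gives
\be
\E F(H_J)\geq\E F(H')\geq\nu-15\eta N.
\ee
By (\ref{eq:upper}), $F(H_J)\leq\nu+2\eta N$ always. So $\E|F(H_J)-\nu|\leq19\eta N$. Theorem \ref{thm:tame} adds $3\eta N$, for a total of $22\eta N\leq\eps N$.
\end{IEEEproof}

\section{Sampling Procedure for a Growing Population} \label{sec:sampling}
From now on, $N$ is the known number of entities in the future population. Each entity owns at most two nodes. Some pairs of nodes are \emph{candidates}, and each candidate has a score $w(e)\in[-1,1]$. Matchings consist of candidates, and $\nu(w)$ is the largest total score of a matching. In network reconciliation, each entity has at most one node in each network, and candidates join different networks. In entity resolution within one data set, any pair may be a candidate. Negative scores allow a threshold to be subtracted from the similarities.

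The present entities are $n$ entities drawn uniformly at random without replacement. We know which nodes they own, and we know the candidates and scores among those nodes. If entities arrive independently from an unknown distribution, or in any exchangeable way, then conditioning on the unordered population of the first $N$ arrivals gives this setting.

The estimator of Theorem \ref{thm:main} needs many independent samples, and we have only one. As in the subsampling procedure of \cite{le14}, we generate them from the one sample, with the overlaps that independence requires.

\begin{theorem}[Future Optimum] \label{thm:future}
For each $\eps\in(0,\frac12]$, there is an $h\leq\eps^{-O(1)}$ with the following property. Let $t\geq1$ and $\delta\in(0,1)$. If $n\leq N\leq tn$ and
\be \label{eq:size}
n\geq\exp^{(h)}\big(t\ln(2/\delta)\big),
\ee
then we can compute $\hat\nu(w)$ from the present entities so that, for every population, with probability at least $1-\delta$,
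\be
|\hat\nu(w)-\nu(w)|\leq\eps N.
\ee
\end{theorem}
\begin{IEEEproof}
Give each of $N$ entity labels two node slots, and let $V$ be the $2N$ slots. Use score $w(e)_+$ for candidates and zero for all other pairs. This does not change the optimum. Let $k=\lceil6\ln(2/\delta)\rceil$, and proceed as follows:
\begin{enumerate}
\item Make the random choices for $k$ independent runs of the estimator of Theorem \ref{thm:main}, with accuracy $\eps/20$ and $\rho=1/(20kt)$.
\item Cancel each run that draws more than $n/k$ slots, and let its output be zero.
\item The other runs use at most $n$ entity labels. Pad these to a set of $n$ labels, and assign the present entities to them in uniformly random order.
\item Complete the runs, and return the median of the $k$ outputs.
\end{enumerate}
For the analysis, assign the absent entities to the other labels in uniformly random order. Whatever the choices in Step 1, the full assignment is a uniform permutation. So it is independent of those choices. Conditional on the assignment, the runs are independent runs on a fixed graph with optimum $\nu(w)$.

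By Markov's inequality, a run is cancelled with probability at most $0.1$, and its estimate errs by more than $\eps N$ with probability at most $0.1$. By Hoeffding's inequality \cite{hoeffding63}, the median errs by more than $\eps N$ with probability at most $e^{-0.18k}\leq\delta$. For a suitable $h$, condition (\ref{eq:size}) implies the size requirement of Theorem \ref{thm:main}.
\end{IEEEproof}

Here are two special cases. With one node per entity and scores zero or one, the theorem estimates the size of a maximum matching in any graph. Letting $t$ grow and $\eps$ shrink slowly, $o(N)$ random nodes give error $o(N)$. With one point from each of two distributions per entity, and scores equal to one minus a cost in $[0,1]$, it predicts the optimal transport cost between samples of size $tn$ from samples of size $n$, in any space.

\section{Validation of Future Precision and Recall} \label{sec:pr}
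Let $T$ be the set of true matches in the future population: the pairs of nodes that have the same owner. A matching $M$ has recall $|M\cap T|/|T|$ and precision $|M\cap T|/|M|$. Call $M$ \emph{$\gamma$-optimal} if $w(M)\geq\nu(w)-\gamma N$.

To bound the number of true matches in an optimal matching, we lower the score of every true match slightly and estimate how far the optimum falls. We state the result without ratios, so that it also covers empty sets.

\begin{theorem}[Future Precision and Recall] \label{thm:pr}
Let $1/\eps\geq2$ be an integer. There is an $h\leq\eps^{-O(1)}$ such that, if $n\leq N\leq tn$ and (\ref{eq:size}) holds, then we can compute $\hat R$ and $\hat P$ from the present entities so that, for every population, both of the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item Every $\eps^2$-optimal matching $M$ satisfies
\be
|M\cap T|\geq\hat R\,|T|\quad\mbox{and}\quad|M\cap T|\geq\hat P\,|M|.
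\ee
\item There are $2\eps$-optimal matchings $M'$ and $M''$ with
\begin{align}
|M'\cap T|&\leq\hat R\,|T|+6\eps N,\\
|M''\cap T|&\leq\hat P\,|M''|+6\eps N.
\end{align}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For $\theta\in\{0,\eps,2\eps,\ldots,1\}$, define $f_\theta(e)=\one_T(e)-\theta$ on candidates, so that $f_\theta(M)=|M\cap T|-\theta|M|$. We can evaluate $f_\theta$ on present pairs. Use Theorem \ref{thm:future}, with scores halved, to estimate $\nu(w)$ and each $\nu(w-\eps f_\theta)$ to within $\eps^2N$. Let $\tau$ be $N$ times the fraction of present entities that own two nodes, plus $\eps N/2$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding63}, $|T|\leq\tau\leq|T|+\eps N$ except with probability $2e^{-n\eps^2/2}$. For a suitable $h$, we can give each of these $1/\eps+3$ estimates an equal share of $\delta$. Assume that all succeed.

Define
\be
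\ell_\theta=\frac{\hat\nu(w)-\hat\nu(w-\eps f_\theta)}{\eps}-3\eps N.
\ee
If $M$ is $\eps^2$-optimal, then
\be \label{eq:valid}
\eps f_\theta(M)\geq w(M)-\nu(w-\eps f_\theta)\geq\eps\ell_\theta.
\ee
Let $M_\theta$ be optimal for $w-\eps f_\theta$. Since $|f_\theta|\leq N$ on every matching, $M_\theta$ is $2\eps$-optimal for $w$. Also,
\be \label{eq:tight}
\eps f_\theta(M_\theta)=w(M_\theta)-\nu(w-\eps f_\theta)\leq\eps(\ell_\theta+5\eps N).
\ee

Let $\hat R=(\ell_0)_+/\tau$. By (\ref{eq:valid}), the recall bound holds and $\hat R\leq1$. By (\ref{eq:tight}),
\be
|M_0\cap T|\leq\hat R\tau+5\eps N\leq\hat R\,|T|+6\eps N,
\ee
so we may take $M'=M_0$.

Let $\hat P$ be the largest $\theta$ with $\ell_\theta\geq0$, or zero if there is none. By (\ref{eq:valid}), the precision bound holds. If $\hat P=1$, then any optimal matching serves as $M''$. Otherwise, $\theta=\hat P+\eps$ has $\ell_\theta<0$, and (\ref{eq:tight}) gives $|M_\theta\cap T|\leq\theta|M_\theta|+5\eps N$. Take $M''=M_\theta$.
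\end{IEEEproof}

The bounds hold for every algorithm that returns an optimal or $\eps^2$-optimal matching, however it breaks ties and however it uses the verified matches. Suppose $|T|$ and the sizes of the $2\eps$-optimal matchings are at least $\alpha N$. If those matchings have about the same precision and recall as each other, then the bounds are within about $6\eps/\alpha$ of the true future values.

\section{Limits of Validation} \label{sec:limits}
This section shows that three features of Theorem \ref{thm:pr} cannot simply be dropped. In each example, every entity $i$ owns a node $x_i$ in one network and a node $y_i$ in the other.

\subsection{The One-to-One Constraint}
Suppose an algorithm matches each $x_i$ to its highest-scoring partner, allowing repeats. Let true matches score $\frac12$ and all other pairs score zero, so that recall is one. Now let one random $y_j$ score one with every $x_i$. Recall drops to $1/N$, but the present data are unchanged with probability $1-n/N$. So, for $n<N$, a recall bound with failure probability $\delta$ can exceed $1/N$ on the first population with probability at most $\delta/(1-n/N)$.

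\subsection{The Allowance for Near Ties}
Let the candidates be $\{x_i,y_i\}$, with score $\frac12$, and $\{x_i,y_{i+1}\}$, with score $\frac12+\frac1{4N}$, where indices are cyclic. The unique optimal matching has recall zero. Now delete the candidate $\{x_N,y_1\}$. The true matching becomes the only perfect matching, and every other matching scores at most $\frac{N-1}2+\frac14$. So the unique optimal matching has recall one. The present data differ with probability at most $(n/N)^2$. So a valid recall bound is positive on the second population with probability at most $\delta+(n/N)^2$. Bounds can be tight only relative to nearly optimal matchings.

\subsection{The Growth Factor}
Even with the allowance for near ties, the horizon is limited. The proof, in the appendix, adapts the analytic method for lower bounds of Polyanskiy et al. \cite{polyanskiy17}.

\begin{theorem}[Horizon] \label{thm:horizon}
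There is a $c>0$ such that the following hold for all large $N$ and all $n\leq N/(4\ln N)$. Every estimator of $\nu(w)$ errs by more than $cN$, with probability at least $\frac13$, on some population. Every estimator of recall differs by more than $c$ from the recall of every $c$-optimal matching, with probability at least $\frac13$, on some population.
\end{theorem}

\section{Discussion} \label{sec:discussion}
This paper shows that random arrival order alone is enough to validate maximum-score matching on networks many times larger than the present ones. The scores may be arbitrary, and the candidate graph may be sparse, dense, or a mixture of many scales.

One direction for future research is to find the true horizon. For fixed accuracy, it lies between an iterated logarithm of $n$ and a multiple of $\ln n$. Our tower arises because each round needs degrees large enough to average out the noise from the round before, and larger degrees produce much more noise. We do not know whether this is necessary.

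Another direction is to reduce the cost of verification. We use verified matches for all $n$ entities in the sample, and a small verified subsample might suffice. Finally, our scores may depend on node data and on links to a fixed set of seeds chosen apart from the sample, but they may not change as other nodes are matched. It remains open which percolation algorithms can be validated for the future without a model.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:empty} from Section \ref{sec:local}}
\begin{IEEEproof}
Let $d=\lceil\log_2^2(2/\xi)/(2p)\rceil$ and $a=1-p/d$. Let $\mathcal{T}_d$ be the Chebyshev polynomial of degree $d$, and write
\be
f(z)=\frac{\mathcal{T}_d(z/a)}{\mathcal{T}_d(1/a)}=\sum_{i=0}^dc_iz^i.
\ee
Then $f(1)=1$. Since $1/a\geq1+p/d$ and $2p/d\leq1$,
\be
\mathcal{T}_d(1/a)\geq\tfrac12\big(1+\sqrt{2p/d}\big)^d\geq\tfrac12\,2^{\sqrt{2pd}}\geq1/\xi.
\ee
So $|f|\leq\xi$ on $[0,a]$. For $i\leq d$, we have $a^i\geq1-p\geq\frac12$. The coefficients of $\mathcal{T}_d$ have absolute sum at most $3^d$, so $\sum_i|c_i|\leq\Gamma=2\cdot3^d$.

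Let $z_i=1-(1-a^i)/p$, which lies in $[0,1]$, and let $g(j)=\sum_ic_iz_i^j$, with $0^0=1$. Then $g(0)=1$ and $|g|\leq\Gamma$. Also,
\be
\E\, g(\mathrm{Bin}(b,p))=\sum_ic_i(1-p+pz_i)^b=f(a^b),
\ee
which is at most $\xi$ in absolute value for $b\geq1$.
\end{IEEEproof}

\subsection*{Proof of Theorem \ref{thm:horizon} from Section \ref{sec:limits}}
\begin{IEEEproof}
Partition the entities into groups. Let $\{x_i,y_j\}$ be a candidate if $i$ and $j$ are in the same group, with score $\frac12$ if $i=j$ and score one otherwise. If $s$ groups are singletons, then $\nu(w)=N-s/2$. A matching loses $\frac12$ for each singleton that it leaves unmatched and for each true match that it uses outside the singletons. So every $c$-optimal matching has recall within $2c$ of $s/N$. We construct two random populations that have very different values of $s$ and nearly the same distribution of present data.

On the open unit disk, let
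\be
\Theta(z)=z(1-z)^6\exp\Big(-\frac{1+z}{1-z}\Big)=\sum_{b\geq1}a_bz^b.
\ee
The exponential has modulus at most one, and each derivative costs at most a factor of order $|1-z|^{-2}$. So $\Theta'''$ is bounded. By Parseval's identity, $\sum_bb^6a_b^2<\infty$, and by the Cauchy--Schwarz inequality, $\sum_bb^2|a_b|<\infty$. Letting $z\to1$ shows that $\sum_ba_b=\sum_bba_b=0$. Also, $a_1=1/e$. So the positive and negative parts of $(a_b)$, divided by their common sum, are distributions $P^+$ and $P^-$ on the positive integers. They have the same mean $\bar b$ and finite variances, and $P^+(1)>0=P^-(1)$.

Form $m=\lfloor N/(2\bar b)\rfloor$ groups with independent sizes, all from $P^+$ or all from $P^-$. Put the remaining entities into one extra group, and name the entities at random. The $m$ sizes sum to at most $3N/4$ with probability $1-o(1)$; otherwise, use any population. With probability $1-o(1)$, $s=0$ under $P^-$ and $s\geq10cN$ under $P^+$, where $c=P^+(1)/(50\bar b)$.

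Sample each entity independently with probability $p=1/(2\ln N)$. The distributions of the sampled count in one group, under $P^+$ and $P^-$, have generating functions that differ by a constant times $\Theta(1-p+pz)$. For $|z|<1$ and $z'=1-p+pz$,
\be
\mathrm{Re}\,\frac{1+z'}{1-z'}=\mathrm{Re}\,\frac{2}{p(1-z)}-1\geq\frac1p-1.
\ee
So this difference and its derivative are $O(e^{-1/p})=O(N^{-2})$ on the disk. By Parseval's identity and the Cauchy--Schwarz inequality again, its coefficients have absolute sum $O(N^{-2})$. Hence the joint distributions of the $m$ sampled counts are within total variation distance $O(1/N)$.

Given the group sizes, the sampled count in the extra group is an independent $\mathrm{Bin}(N',p)$ variable, with $\E|N'-N/2|=O(\sqrt N)$. For $j\geq N/4$, the total variation distance between $\mathrm{Bin}(j,p)$ and $\mathrm{Bin}(j+1,p)$ is $p$ times the largest point probability of $\mathrm{Bin}(j,p)$, so it is $O(\sqrt{p/N})$. So replacing $N'$ by $\lfloor N/2\rfloor$ changes each joint distribution by $O(\sqrt p)+o(1)=o(1)$.

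Given all the counts, the sampled data have the same distribution under $P^+$ and $P^-$. So the two distributions of sampled data are within total variation distance $o(1)$. With probability $1-o(1)$, the sample has at least $n$ entities, and a uniform $n$-subset of it is distributed as the present entities. So the two distributions of present data are also within distance $o(1)$.

With probability $1-o(1)$, the optima under $P^+$ and $P^-$ differ by at least $5cN$, and the recalls of $c$-optimal matchings are at least $8c$ and at most $2c$, respectively. An estimator that met either accuracy requirement with probability more than $\frac23$ on every population would therefore distinguish the two distributions with constant advantage, which is impossible for large $N$.
\end{IEEEproof}

\end{document}
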